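\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pop}{\mathcal P}
\newcommand{\YB}{\hat Y^{\mathrm B}}
\newcommand{\YF}{\hat Y^{\mathrm F}}
\newcommand{\YT}{\hat Y^{\mathrm T}}
\newcommand{\YA}{\hat Y^{\mathrm A}}
\newcommand{\YU}{\hat Y^{\mathrm U}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{When the Best Predictor Fails: A Skewness Threshold\\ in the Log Fay--Herriot Model with Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive small area quantities are usually modeled on the logarithmic scale and published on the original one. We study the log Fay--Herriot model with $m$ areas and one covariate measured with error. The errors are normal, with known sampling and measurement variances that are bounded above and below and independent of the true covariate. A predictor is judged by its total mean squared prediction error in the realized population, relative to the total second moment of that population.

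Skewness produces a sharp threshold. If the log covariate has a log-Lipschitz density, the best predictor (the posterior mean under the true model) asymptotically minimizes the expected relative error if and only if the model means lie in the domain of attraction of the normal law. For Pareto-type tails of index $\alpha<2$, and for lognormal means with log-scale variance above $(1/2+\epsilon)\log m$, it loses with probability tending to one to a predictor that ignores the covariate law. It can also lose to the direct estimator. We find the optimal limiting risk in these cases. We then construct one empirical predictor that is asymptotically optimal for every nondegenerate finite-variance law, for every regularly varying tail, and uniformly over lognormal laws with spread bounded away from zero. Finally, for known model parameters, we improve on the best rescaled functional predictor in every population with $m\ge2$, by a margin that does not vanish when $0<\alpha<2$.
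\end{abstract}

\section{Introduction}

Many quantities that agencies publish for small areas, such as payrolls, harvests and incomes, are positive and strongly skewed. Since Fay and Herriot (1979), the usual practice has been to fit a normal model to the logarithms and to transform the predictions back.

When the covariate is itself a survey estimate, there is a further choice. The \emph{functional} approach treats its true values as unknown constants (Ybarra and Lohr (2008)). The \emph{structural} approach treats them as a sample from some law. It aims at the posterior mean under that law, which is called the \emph{best predictor}. We show that on the original scale the best predictor is the right target only up to a definite degree of skewness, and we find what should replace it beyond that point.

\subsection{A Motivating Example}

Mosaferi, Ghosh and Steorts (2021) introduced the log Fay--Herriot model with measurement error. Their empirical Bayes (EB) predictor often had a larger mean squared prediction error (MSPE) than the direct estimator, both for Census of Governments data and in model-based simulations. They suggested two remedies: better estimates of the model parameters, and estimation of the true covariates.

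The best predictor is the ideal form of both remedies, since it uses the true parameters and the true covariate law. We will see that for widely spread lognormal means, with log-scale standard deviation $\tau$, it fails when $\sqrt{2\log m}/\tau$ stays below $2$. Their simulation has $m\le500$ and $\tau=9$ (reading their Normal$(5,9)$ as having variance $9$), so this ratio is below $0.4$.

\subsection{Our Contribution}

All results concern the model of Sec.~\ref{sec:model}. It has one covariate and normal errors, and its known variances are bounded above and below and independent of the covariate. The \emph{share} of an area is its fraction of the total second moment of the population. Optimality refers to the expected relative MSPE of Definition~\ref{def:risk}.

First, we bound the excess risk of the best predictor in terms of the shares, for every $m$ and every covariate law. For log-Lipschitz densities we also give a lower bound. For such laws the best predictor is asymptotically optimal exactly in the domain of attraction of the normal law (Theorem~\ref{thm:dan}).

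Second, we solve the problem beyond the threshold for Pareto-type and widely spread lognormal populations (Theorem~\ref{thm:heavy}). There the best predictor is beaten by a fixed amount in nearly every population. The optimum is attained by a \emph{tempered} predictor, which shrinks each area according to its share. This predictor uses the other areas even though the areas are independent and their law is known. For tail index $0<\alpha<2$ and small measurement error, its gain over the best rescaled functional predictor is proportional to $\alpha(2-\alpha)$.

Third, we construct one predictor that is asymptotically optimal on both sides of the threshold, knowing neither the model parameters nor the covariate law (Theorem~\ref{thm:adapt}). It covers all nondegenerate finite-variance laws, all regularly varying tails, and all lognormal laws with spread bounded away from zero.

Fourth, for known model parameters, we give a predictor that beats the best rescaled functional predictor, and hence the direct estimator, in every population with $m\ge2$. Its margin does not vanish when $0<\alpha<2$ (Theorem~\ref{thm:safe}).

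Sec.~\ref{sec:model} sets out the model and the criterion. Secs.~\ref{sec:threshold}--\ref{sec:safe} contain the four theorems, and Sec.~\ref{sec:dis} discusses their limits.

\subsection{Prior Work}

Slud and Maiti (2006) studied the transformed Fay--Herriot model without measurement error. Bell et al.\ (2019) compared functional and normal structural models on the linear scale. Mosaferi, Ghosh and Sugasawa (2023) attributed the failure described above to the bias of a flat-prior predictor, and removed that bias. Theorem~\ref{thm:heavy} shows that the failure also occurs with a proper and correct prior.

Nonparametric EB theory, which begins with Robbins (1956), measures regret against the posterior mean; see Brown and Greenshtein (2009) and Jiang and Zhang (2009). The closest recent result is due to Kang, Polyanskiy and Teh (2026). They bound the regret for smooth functions of a normal mean, including the exponential, under bounded priors. Our question is when the posterior mean is the right benchmark, and our main cases lie outside such tail conditions.

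Several ingredients are classical. A Bayes rule with infinite Bayes risk can be inadmissible (Berger (1985), Sec.~4.8), and this underlies the Pareto case of Theorem~\ref{thm:heavy}(a). In the lognormal case the Bayes risk is finite, and the threshold is the freezing point of the random energy model of Derrida (1981). The count ratio in Sec.~\ref{sec:adapt} adapts the estimator of Robbins (1956). Sec.~\ref{sec:safe} uses the superharmonic method of Stein (1981), in the discrete form of Ghosh, Hwang and Tsui (1983) and Johnstone (1984). Some improvement from two areas on is to be expected from Berger (1980) and Brown (1980). The new point in that section is a gain that survives as $m\to\infty$ although a few areas carry the loss.

\section{Area-Level Logarithmic Model with a Skewed Covariate}\label{sec:model}

Let $Y_i>0$ be the quantity of interest in area $i=1,\dots,m$, and let $y_i$ be its direct estimator. Let $W_i$ and $w_i$ be the true and observed log covariates. The model is
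\[
z_i:=\log y_i=\log Y_i+e_i,\qquad \log Y_i=\mu_i+\nu_i,\qquad \mu_i=\beta_0+\beta_1W_i,\qquad w_i=W_i+\eta_i .
\]
The parameter $\phi=(\beta_0,\beta_1,\sigma^2)$ is fixed, with $\beta_1\neq0$ and $\sigma^2\ge0$. The $\mu_i$ are i.i.d.\ with a law $G$ that may depend on $m$, and we call the $e^{\mu_i}$ the \emph{model means}. The pairs $(\psi_i,\Sigma_i)$ are i.i.d.\ and independent of the $\mu_i$. Their law is fixed and has compact support in $(0,\infty)^2$.

The \emph{population} is $\Pop=(\mu_i,\psi_i,\Sigma_i)_{i\le m}$. Given $\Pop$, the errors $e_i\sim N(0,\psi_i)$, $\nu_i\sim N(0,\sigma^2)$ and $\eta_i\sim N(0,\Sigma_i)$ are all independent. Thus $E_\Pop=E(\cdot\mid\Pop)$ is expectation under the functional model. The data are $D=(D_i)_{i\le m}$, where $D_i=(z_i,w_i,\psi_i,\Sigma_i)$. Unless stated otherwise, the positive constants $c,C$ depend only on $\phi$, the support of the variances, and any parameter shown as a subscript.

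\subsection{Functional and Structural Predictors}

Put $u_i=\beta_0+\beta_1w_i$ and $\Delta_i=\beta_1^2\Sigma_i+\sigma^2+\psi_i$, and define
\begin{gather*}
\gamma_i=1-\frac{\psi_i}{\Delta_i},\qquad b_i=\frac{\psi_i}{\sigma^2+\psi_i},\qquad
t_i=z_i+\frac{\sigma^2+\psi_i}{\Delta_i}(u_i-z_i),\\
v_i=\frac{\beta_1^2\Sigma_i(\sigma^2+\psi_i)}{\Delta_i},\qquad \kappa_i=b_iv_i .
\end{gather*}
The quantities $b_i,v_i,\kappa_i$ lie in $[c,C]$. The statistic $t_i\sim N(\mu_i,v_i)$ is sufficient for $\mu_i$, and
\[
E(Y_i\mid D,\Pop)=h_i(\mu_i),\qquad h_i(x)=y_i\exp\{b_i(x-z_i)+b_i\sigma^2/2\}.
\]
Given $D$, the $\mu_i$ are independent with laws $\Pi_i(dx)\propto\exp\{-(x-t_i)^2/(2v_i)\}G(dx)$. The best predictor is $\YB_i=E(Y_i\mid D)=\int h_i\,d\Pi_i$.

If $G(dx)$ is replaced by $e^{-ax}dx$, then $\Pi_i$ becomes $N(t_i-av_i,v_i)$ and the predictor becomes
\[
\hat Y_i^{(a)}=\exp\{\gamma_iz_i+(1-\gamma_i)u_i+\gamma_i\psi_i/2-a\kappa_i\}.
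\]
The case $a=0$ is the predictor of Mosaferi, Ghosh and Steorts (2021), and $a=1$ is that of Mosaferi, Ghosh and Sugasawa (2023). We write $\YF=\hat Y^{(2)}$.

\begin{lemma}\label{lem:tilt}
Let $x_i=\exp(2t_i-2v_i+2\sigma^2-\gamma_i\psi_i)$. Then $E_\Pop x_i=e^{-\gamma_i\psi_i}E_\Pop Y_i^2$, and for bounded measurable $g$,
\[
E_\Pop[(\YF_i)^2g(t_i)]=E_\Pop[x_ig(t_i)],\qquad E_\Pop[Y_i\YF_ig(t_i)]=E_\Pop[x_ig(t_i-\kappa_i)].
\]
\end{lemma}

\begin{proof}
Condition on $\Pop$ and drop the subscript. The variable $\gamma z+(1-\gamma)u-\log Y$ has mean zero, variance $\gamma\psi$, and covariance $\kappa-\gamma\psi$ with $\log Y$. Hence $(\YF)^2$, $Y\YF$ and $x$ all have mean $e^{2\mu+2\sigma^2-\gamma\psi}$. The covariances of their logarithms with $t$ are $2v$, $2v-\kappa$ and $2v$. Now use $E[e^Ag(t)]=Ee^A\,Eg(t+\Cov(A,t))$, which holds for jointly normal $(A,t)$.
\end{proof}

Taking $g=1$ gives
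\begin{equation}\label{eq:r}
r_i(a):=\frac{E_\Pop(\hat Y_i^{(a)}-Y_i)^2}{E_\Pop Y_i^2}
=1-e^{-\gamma_i\psi_i}+e^{-\gamma_i\psi_i}\big\{e^{(2-a)\kappa_i}-1\big\}^2 .
\end{equation}
So $\YF$ is the best rescaling of the functional predictor. For the direct estimator the same ratio is $e^{2\psi_i}-2e^{\psi_i/2}+1$. For its best multiple, $e^{-3\psi_i/2}y_i$, the ratio is $1-e^{-\psi_i}$. Both exceed $r_i(2)$.

\subsection{Relative Mean Squared Prediction Error}

Let $S=\sum_je^{2\mu_j}$. The share of area $i$ is $P_i=e^{2\mu_i}/S=E_\Pop Y_i^2/\sum_jE_\Pop Y_j^2$, and $P_{(1)}\ge P_{(2)}\ge\cdots$ are the ranked shares.

\begin{definition}\label{def:risk}
The relative MSPE of a predictor $\hat Y$, its risk, and the optimal risk are
\[
\rho_m(\hat Y)=\frac{\sum_iE_\Pop(\hat Y_i-Y_i)^2}{\sum_iE_\Pop Y_i^2},\qquad R_m(\hat Y)=E\rho_m(\hat Y),\qquad V_m=\inf_{\hat Y}R_m(\hat Y).
\]
The infimum is over all functions of $D$, including those that use $\phi$ and $G$.
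\end{definition}

An agency faces one population, and $\rho_m$ orders predictors by their total MSPE in it. With equal $\psi_i$, it is a constant multiple of the ratio of total MSPE to that of the direct estimator. Without measurement error, $\YB$ would minimize $\rho_m$ in every population. Note that $R_m(\YF)=Er_1(2)=:V_{\mathrm F}$ for all $m$ and $G$.

Let $I$ be a random area with $\Pr(I=i\mid\Pop)=P_i$, independent of everything else given $\Pop$. For a random vector $A$ not involving $I$, put
\[
\|A\|^2=E\Big[\sum_iA_i^2/S\Big]=E[A_I^2e^{-2\mu_I}].
\]
Then $R_m(\hat Y)=e^{-2\sigma^2}\|\hat Y-Y\|^2$. Orthogonal projection onto the functions of $D$ gives
\begin{equation}\label{eq:proj}
R_m(\hat Y)=V_m+e^{-2\sigma^2}\|\hat Y-\hat Y^*\|^2,\qquad
\hat Y_i^*=\frac{E[h_i(\mu_i)/S\mid D]}{E[1/S\mid D]} .
\end{equation}
Both conditional expectations are finite because $1/S\le e^{-2\mu_i}$.

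\begin{remark}
No predictor improves on $\hat Y^*$ in nearly all populations: if $\rho_m(\hat Y)\le\rho_m(\hat Y^*)+o_p(1)$, then $\rho_m(\hat Y)=\rho_m(\hat Y^*)+o_p(1)$. Indeed, truncating $\hat Y_i$ to $[0,Ly_i]$ makes $\rho_m\le C_L$. It raises $\rho_m$ by at most $\delta_L=\sup_\psi\Pr\{N(0,\psi)<-\log L\}$, where $\psi$ ranges over its support. So $E\min\{\rho_m(\hat Y),C_L\}\ge V_m-\delta_L$. The hypothesis then gives $\limsup E\{\rho_m(\hat Y^*)-\rho_m(\hat Y)\}_+\le\delta_L$, and $\delta_L\to0$ as $L\to\infty$.
\end{remark}

The next lemma takes the place of moment conditions on $G$. Fix $c_0>0$ so small that $U_i=\exp\{c_0(e_i^2+\nu_i^2+\eta_i^2)\}$ satisfies $E_\Pop U_i^4\le C$. We often use the bound $\exp\{L(|e_i|+|\nu_i|+|\eta_i|)\}\le C_LU_i$.

\begin{lemma}\label{lem:mom}
Let $T_i$ be a function of $D_i$ that determines $z_i$ to within $1$, and let $\bar U_i=E(U_i\mid T_i)$. If $\omega>0$ and $\log\omega$ is $L$-Lipschitz, then $E[\omega(\mu_i)U_i\bar U_i]\le C_LE\omega(\mu_i)$. In particular, $E[U_I\bar U_I]\le C$ for all $m$ and $G$.
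\end{lemma}

\begin{proof}
Drop the subscript. Let $\zeta$ be a function of $T$ with $|\zeta-z|\le1$. Both $\omega(\mu)/\omega(\zeta)$ and its reciprocal are at most $C_LU$. By the conditional Lyapunov inequality,
\[
E[\omega(\mu)U\bar U]\le C_LE[\omega(\zeta)E(U^2\mid T)E(U\mid T)]\le C_LE[\omega(\zeta)U^3]\le C_LE[\omega(\mu)U^4].
\]
This proves the first claim. For the second, condition on $S_{-i}=S-e^{2\mu_i}$, take $\omega(x)=e^{2x}/(e^{2x}+S_{-i})$, and sum over $i$.
\end{proof}

\section{The Skewness Threshold}\label{sec:threshold}

\subsection{When the Best Predictor Is Optimal}

We use a theorem of O'Brien (1980). For fixed nondegenerate $G$, it states that $P_{(1)}\to0$ in probability if and only if $x\mapsto E[e^{2\mu_1};e^{\mu_1}\le x]$ is slowly varying. The latter condition means that $e^{\mu_1}$ lies in the domain of attraction of the normal law.

\begin{theorem}\label{thm:dan}
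For every $m$ and $G$,
\[
R_m(\YB)-V_m\le C\,E\sum_iP_i^3 .
\]
If $G$ has a positive density on $\mathbb R$ whose logarithm is $L$-Lipschitz, then also
\[
R_m(\YB)-V_m\ge c_L\Big(E\sum_iP_i^2\Big)^2 .
\]
For such a fixed $G$, therefore, $R_m(\YB)-V_m\to0$ if and only if $e^{\mu_1}$ lies in the domain of attraction of the normal law.
\end{theorem}

The density condition holds, for example, when $e^{\mu_1}$ has a log-logistic, Burr or Dagum law.

\begin{proof}
Fix $i$, and drop the subscript where no confusion can arise. Let $D_{-i}$ be the data from the other areas, and put
\[
f(x)=E[(e^{2x}+S_{-i})^{-1}\mid D_{-i}],\qquad
p_i(x)=-\frac{f'(x)}{2f(x)}=\frac{E[e^{2x}(e^{2x}+S_{-i})^{-2}\mid D_{-i}]}{f(x)} .
\]
Then $\log f$ is $2$-Lipschitz and $\log p_i$ is $4$-Lipschitz. Also,
\begin{equation}\label{eq:p}
p_I(\mu_I)=E(P_I\mid I,\mu_I,D),\qquad \YB_i-\hat Y_i^*=-\frac{\Cov_\Pi(h,f)}{\int f\,d\Pi}.
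\end{equation}

First, we prove the upper bound. Since $f'=-2pf$, we have $|f(x)-f(t)|\le2p(t)f(t)e^{7|x-t|}$. Moreover $h(x)\le h(t)e^{|x-t|}$, and Jensen's inequality gives $f(t)/\int f\,d\Pi\le\int e^{2|x-t|}d\Pi$. By Lyapunov's inequality,
\begin{equation}\label{eq:point}
(\YB_i-\hat Y_i^*)^2\le Ch(t)^2p(t)^2\int e^{20|x-t|}\,\Pi(dx)\le Ce^{2\mu_i}p_i(\mu_i)^2\,U_i\,E(U_i\mid D_i).
\end{equation}
Note that $E(1/S\mid\mu_i,D)=f(\mu_i)$. Apply Lemma~\ref{lem:mom} given $D_{-i}$, with $\omega(x)=e^{2x}f(x)p_i(x)^2$, and sum over $i$. This yields
\[
\|\YB-\hat Y^*\|^2\le CEp_I(\mu_I)^2\le CEP_I^2=CE\sum_iP_i^3 .
\]

Second, we prove the lower bound. Under the density condition, $\Pi$ has density at least $c_L$ on $[t-2,t+2]$, and $\int f\,d\Pi\le C_Lf(t)$. Since $h$ increases and $f$ decreases,
\[
-\Cov_\Pi(h,f)=\iint_{x<x'}\{h(x')-h(x)\}\{f(x)-f(x')\}\,\Pi(dx)\Pi(dx')\ge c_Lh(t)f(t)p(t),
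\]
where we kept only $x\in[t-2,t-1]$ and $x'\in[t+1,t+2]$. Thus $(\YB_i-\hat Y_i^*)^2\ge c_Le^{2\mu_i}p_i(\mu_i)^2/U_i$. Since $E(1/U_i\mid\Pop,D_{-i})\ge c$, Eq.~\eqref{eq:p} gives
\[
\|\YB-\hat Y^*\|^2\ge c_LEp_I(\mu_I)^2\ge c_L(EP_I)^2=c_L\Big(E\sum_iP_i^2\Big)^2 .
\]
The two bounds now follow from \eqref{eq:proj}. Each tends to zero exactly when $P_{(1)}\to0$ in probability.
\end{proof}

\subsection{The Optimal Predictor Beyond the Threshold}

We say that the populations have \emph{index} $\alpha$ if one of the following conditions holds.

\medskip\noindent\textit{Condition 1 (Pareto type).} $G$ is fixed, $x\mapsto\Pr(e^{\mu_1}>x)$ is regularly varying with exponent $-\alpha$ for some $\alpha\in(0,2]$, and $Ee^{2\mu_1}=\infty$. The last requirement is automatic when $\alpha<2$.

\medskip\noindent\textit{Condition 2 (widely spread lognormal).} $G=N(a_m,\tau_m^2)$, where $\tau_m\to\infty$ and $\min\{2,\sqrt{2\log m}/\tau_m\}\to\alpha\in[0,2]$.

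\medskip
Let $Z_1,Z_2,\dots$ be auxiliary independent standard normal variables, and let $E_Z$ integrate over them alone. Put $\tilde\mu_j=t_j-\alpha v_j+\sqrt{v_j}Z_j$ and $\tilde S=\sum_je^{2\tilde\mu_j}$. The \emph{tempered predictor} is
\begin{equation}\label{eq:T}
\YT_i=\frac{E_Z[h_i(\tilde\mu_i)/\tilde S]}{E_Z[1/\tilde S]}=\hat Y_i^{(\alpha)}\Lambda_i,\qquad
\Lambda_i=\frac{E_Z[\{\tilde S+(e^{2\kappa_i}-1)e^{2\tilde\mu_i}\}^{-1}]}{E_Z[1/\tilde S]}\in[e^{-2\kappa_i},1].
\end{equation}
The second form follows by exponential tilting of $Z_i$. An area with a negligible share receives nearly $\hat Y_i^{(\alpha)}$, and a dominant area receives nearly $\hat Y_i^{(\alpha+2)}$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. For $0<\alpha<2$, put $\pi_j=\Gamma_j^{-2/\alpha}/\sum_k\Gamma_k^{-2/\alpha}$. This sequence has the Poisson--Dirichlet law with parameters $(\alpha/2,0)$. For $\alpha=0$, put $\pi=(1,0,0,\dots)$. The \emph{limit population} has one area with $e^{2\mu_j}=\pi_j$ for each positive $\pi_j$, and i.i.d.\ variances as before. For $\alpha<2$, let $V(\alpha)$ be the risk of $\YT$ in the limit population. Put $V(2)=V_{\mathrm F}$.

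\begin{theorem}\label{thm:heavy}
Assume Condition 1 or 2, with index $\alpha$.
\begin{itemize}
\item[(a)] $E|\rho_m(\YB)-\sum_iP_ir_i(\alpha)|\to0$. In particular, if $\alpha<2$, then
\[
\Pr\{\rho_m(\YB)\ge\rho_m(\YF)+c_\alpha\}\to1 .
\]
\item[(b)] Both $V_m$ and $R_m(\YT)$ converge to $V(\alpha)$. We have $V(\alpha)<V_{\mathrm F}$ for $0<\alpha<2$, and $V(0)=V(2)=V_{\mathrm F}$.
\item[(c)] Let $0<\alpha<2$, and replace every $\Sigma_i$ by $\epsilon\Sigma_i$. As $\epsilon\to0$,
\[
V_{\mathrm F}-V(\alpha)\sim\frac{\alpha(2-\alpha)}{2}\,E[\kappa_1^2e^{-\gamma_1\psi_1}].
\]
\end{itemize}
\end{theorem}

\begin{remark}
Suppose the variances are equal across areas. As $\Sigma\to\infty$, $r(\alpha)$ tends to the relative MSPE of $e^{(1/2-\alpha)\psi}y_i$. So for a noisy enough covariate, the best predictor loses to the best multiple of $y_i$ if $\alpha<2$, to the unbiased multiple if $\alpha<1$, and to $y_i$ itself if $\alpha<1/2$. For example, take $\alpha=1/4$, $\psi=1$, $\sigma^2=0$ and $\beta_1^2\Sigma=9$. By \eqref{eq:r}, $\rho_m(\YB)$ tends to $6.56$, while $\rho_m(y)=5.09$ and $\rho_m(\YF)=0.59$.
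\end{remark}

The proof needs two lemmas. The first compares predictors of the form \eqref{eq:T} by looking at the single area $I$.

\begin{lemma}\label{lem:comp}
For $k=1,2$, let $\mu_j^k$ and $Y_j^k>0$ be random variables not involving $I$. Put $S^k=\sum_je^{2\mu_j^k}$ and $\hat Y_i^k=E_Z[Y_i^k/S^k]/E_Z[1/S^k]$. Let $\mathcal E=\mathcal E_m$ be an event involving neither $Z$ nor $I$. Suppose that, on $\mathcal E$, the variables $e^{\mu_I^k-\mu_I}$ and $Y_I^ke^{-\mu_I}$ have moments of every real order that are $O(1)$ as $m\to\infty$. Then $\hat Y_I^ke^{-\mu_I}1_{\mathcal E}$ has $O(1)$ moments of every positive order. If also $\mu_I^1-\mu_I^2\to0$ and $Y_I^1/Y_I^2\to1$ in probability, then $\|(\hat Y^1-\hat Y^2)1_{\mathcal E}\|\to0$.
\end{lemma}

\begin{proof}
All expectations are restricted to $\mathcal E$. Since $S^k/S=\sum_jP_je^{2(\mu_j^k-\mu_j)}$, Jensen's inequality gives $E(S^k/S)^l\le Ee^{2l(\mu_I^k-\mu_I)}=O(1)$ for $l\ge1$ and for $l\le0$. Moreover,
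\[
\hat Y_I^ke^{-\mu_I}=\frac{E_Z[Y_I^ke^{-\mu_I}S/S^k]}{E_Z[S/S^k]},\qquad \frac1{E_Z[S/S^k]}\le E_Z[S^k/S].
\]
The first claim follows from H\"older's inequality.

For the second claim, uniform integrability gives
\[
E|S^1-S^2|/S\le E\big|e^{2(\mu_I^1-\mu_I)}-e^{2(\mu_I^2-\mu_I)}\big|\to0 .
\]
By the moment bounds, the two numerators above differ by $o(1)$ in $L^1$, and so do the two denominators. The reciprocals of the denominators are $O_p(1)$. Hence the ratios differ by $o_p(1)$, and by the first claim they differ by $o(1)$ in $L^2$.
\end{proof}

\begin{lemma}\label{lem:evt}
Assume Condition 1 or 2, with index $\alpha$.
\begin{itemize}
\item[(i)] The L\'evy distance between $\Pi_I$ and $N(t_I-\alpha v_I,v_I)$ tends to zero in probability.
\item[(ii)] If $\alpha<2$, the ranked shares converge to $\pi$ in distribution in $\ell^1$. If $\alpha=2$, then $P_{(1)}\to0$ in probability.
\end{itemize}
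\end{lemma}

\begin{proof}
Since $\sum_j\pi_j=1$, Scheff\'e's lemma reduces the convergence in $\ell^1$ to finite-dimensional convergence.

Assume Condition 1. Then $S/m\to\infty$ almost surely, so $\mu_I\to\infty$ and $t_I\to\infty$ in probability. Write $\bar G(t)=G(t,\infty)$. As $t\to\infty$, the measure $G(t+dx)/\bar G(t)$ converges vaguely to $\alpha e^{-\alpha x}dx$. By Potter's bound, its mass on $(-x,\infty)$ is $O(e^{3x})$, uniformly in $x\ge0$ and large $t$. Multiplying by $e^{-x^2/(2v)}$ and normalizing gives (i). For $\alpha<2$, (ii) is the limit theorem for ranked terms of a sum in a stable domain of attraction (LePage, Woodroofe and Zinn (1981)). For $\alpha=2$, it follows from the theorems of Karamata and O'Brien.

Assume Condition 2, and write $\mu_j=a_m+\tau\xi_j$ with $\tau=\tau_m$. Here $\Pi_i$ is normal, with mean $t_i-v_i(t_i-a_m)/(\tau^2+v_i)$ and variance $v_i\tau^2/(\tau^2+v_i)$. So (i) will follow from $\xi_I/\tau\to\alpha$ in probability.

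Suppose $0<\alpha<2$. Let $\Phi$ be the standard normal distribution function and $d=\Phi^{-1}(1-1/m)$, so that $d/\tau\to\alpha$. The largest values of $d(\xi_j-d)$ converge jointly to $-\log\Gamma_1,-\log\Gamma_2,\dots$. The number of $\xi_j$ above $d-L/\tau$ is $O_p(1)$, and Mills' ratio gives
\[
mE[e^{2\tau(\xi_1-d)};\xi_1\le d-L/\tau]=me^{2\tau^2-2\tau d}\,\Phi(d-2\tau-L/\tau)\to\frac{\alpha}{2-\alpha}e^{-(2-\alpha)L}.
\]
Letting $L\to\infty$ proves (ii) and shows that $\xi_I=d+o_p(1)$.

For fixed $\xi$, the share $P_{(1)}$ increases with $\tau$. Also $\pi_1\to1$ as $\alpha\downarrow0$ and $\pi_1\to0$ as $\alpha\uparrow2$. This gives (ii) at both endpoints. If $\alpha=0$, then $\max_j|\xi_j|/\tau\to0$ in probability, which gives (i).

Finally, let $\alpha=2$ and $0<\delta<1$. The number of $\xi_j$ above $(2-\delta/2)\tau$ is binomial, with mean $m\exp\{-(2-\delta/2)^2\tau^2/2+o(\tau^2)\}\to\infty$. Hence $\sum_je^{2\tau\xi_j}\ge m\exp\{(2-\delta^2/8)\tau^2+o(\tau^2)\}$ with probability tending to one. The terms with $|\xi_j/\tau-2|>\delta$ have total mean $2me^{2\tau^2}\Phi(-\delta\tau)\le me^{(2-\delta^2/2)\tau^2}$. Their share tends to zero, so $\xi_I/\tau\to2$.
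\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Let $\mu_j'$ be the $\Phi(Z_j)$-quantile of $\Pi_j$. Then $\YB_j=E_Zh_j(\mu_j')$, and $\hat Y^*$ has the form in Lemma~\ref{lem:comp} with the pairs $(\mu_j',h_j(\mu_j'))$. By Lemma~\ref{lem:mom}, these pairs satisfy the moment hypothesis of Lemma~\ref{lem:comp} for any $G$. The pairs $(\tilde\mu_j,h_j(\tilde\mu_j))$ satisfy it by normality. Lemma~\ref{lem:evt}(i) gives $\mu_I'-\tilde\mu_I\to0$ in probability. Uniform integrability and Lemma~\ref{lem:comp} now yield
\begin{equation}\label{eq:close}
\|\YB-\hat Y^{(\alpha)}\|\to0,\qquad \|\hat Y^*-\YT\|\to0 .
\end{equation}

(a) The first limit and the Cauchy--Schwarz inequality give $E|\rho_m(\YB)-\rho_m(\hat Y^{(\alpha)})|\to0$. Now use \eqref{eq:r} and $\kappa_i\ge c$.

(b) By \eqref{eq:proj} and \eqref{eq:close}, $R_m(\YT)-V_m\to0$. If $\alpha=2$, then Theorem~\ref{thm:dan}, Lemma~\ref{lem:evt}(ii) and part (a) give $V_m\to V_{\mathrm F}$.

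Let $\alpha<2$. Put $A_j=e^{2(\tilde\mu_j-\mu_j)}$ and $B_j=h_j(\tilde\mu_j)e^{-\mu_j}$. The triples $(A_j,B_j,\nu_j)$ are i.i.d.\ and independent of the shares. So $R_m(\YT)=E\Psi(P)$, where for a probability vector $p$,
\[
\Psi(p)=e^{-2\sigma^2}\sum_ip_i\,E\bigg(\frac{E_Z[B_i/\sum_jp_jA_j]}{E_Z[1/\sum_jp_jA_j]}-e^{\nu_i}\bigg)^2 .
\]
As in Lemma~\ref{lem:comp}, the expectations in this sum are bounded uniformly in $i$ and $p$. Each is continuous in $p$ by the same argument, because $E|\sum_j(p_j-p_j')A_j|\le C\sum_j|p_j-p_j'|$. Thus $\Psi$ is symmetric, bounded and continuous in $\ell^1$. Lemma~\ref{lem:evt}(ii) gives $R_m(\YT)\to E\Psi(\pi)=V(\alpha)$.

The same reasoning applies to $\|\YF-\YT\|^2$. Together with \eqref{eq:proj} and \eqref{eq:close}, it shows that in the limit population
\begin{equation}\label{eq:gain}
V_{\mathrm F}-V(\alpha)=e^{-2\sigma^2}E\Big[(\YF_Ie^{-\mu_I})^2\big\{e^{(2-\alpha)\kappa_I}\Lambda_I-1\big\}^2\Big].
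\end{equation}
For $\alpha=0$ we have $I=1$ and $\Lambda_1=e^{-2\kappa_1}$, so the right side is zero. For $0<\alpha<2$, every $\pi_j$ is positive, and $\Lambda_j\to1$ almost surely as $j\to\infty$ by dominated convergence. So the right side is positive.

(c) As $\epsilon\to0$, the $\kappa_j$ are of exact order $\epsilon$, and $A_j\to1$ with bounded moments of every real order. By \eqref{eq:T}, $(1-\Lambda_I)/\kappa_I$ lies in $[0,2]$ and tends to $2\pi_I$ in probability. Eq.~\eqref{eq:gain} and Lemma~\ref{lem:tilt} then give
\[
V_{\mathrm F}-V(\alpha)=E[\kappa_1^2e^{-\gamma_1\psi_1}]\,\{E(2-\alpha-2\pi_I)^2+o(1)\}.
\]
The size-biased pick $\pi_I$ has the Beta$(1-\alpha/2,\alpha/2)$ law (Pitman and Yor (1997)). Hence $E(2-\alpha-2\pi_I)^2=4\operatorname{Var}(\pi_I)=\alpha(2-\alpha)/2$.
\end{proof}

\section{An Empirical Predictor for Both Sides of the Threshold}\label{sec:adapt}

In this section, $\phi$ and $G$ are unknown. We do not test on which side of the threshold the population lies. Instead, each area chooses its rule according to how many areas have similar data.

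\subsection{Estimation of Unknown Parameters}

Let $\hat K=\sum_j(w_j-\bar w)^2-\sum_j\Sigma_j$. We use the moment estimators
\begin{gather*}
\hat\beta_1=\hat K^{-1}\sum_j(w_j-\bar w)z_j,\qquad \hat\beta_0=\bar z-\hat\beta_1\bar w,\\
\hat\sigma^2=\Big[m^{-1}\sum_j\{(z_j-\hat u_j)^2-\psi_j-\hat\beta_1^2\Sigma_j\}\Big]_+,
\end{gather*}
where $\hat u_j=\hat\beta_0+\hat\beta_1w_j$. Let $n=\lceil\log m\rceil$, and let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the ranked responses. We estimate the index by the truncated Hill estimator
\[
\hat\alpha=\min\Big\{2,\ n\Big/\sum_{j\le n}(z_{(j)}-z_{(n+1)})\Big\}.
\]
Write $\hat Y^{\mathrm{ET}}$ for the predictor \eqref{eq:T} computed at $(\hat\phi,\hat\alpha)$.

\subsection{The Predictor and Its Optimality}

Partition $\mathbb R^4$ into cubes of side $1/n$, and let $T_i$ be the cube containing $D_i$. For a cube $T$, put
\[
N(T)=\sum_j1\{D_j\in T\},\qquad M(T)=\sum_je^{\psi_j/2}\,1\{(z_j-\psi_j,w_j,\psi_j,\Sigma_j)\in T\}.
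\]
Call area $i$ \emph{crowded} if $N(T_i)\ge n^2$. We propose
\[
\YA_i=\min(\check Y_i,\ ny_i),\qquad
\check Y_i=\begin{cases}y_iM(T_i)/N(T_i)&\text{if area $i$ is crowded,}\\ \hat Y_i^{\mathrm{ET}}&\text{otherwise.}\end{cases}
\]
We add two conditions that cover lighter tails.

\medskip\noindent\textit{Condition 3.} $G$ is fixed and nondegenerate, and $Ee^{2\mu_1}<\infty$.

\medskip\noindent\textit{Condition 4.} $(\log m)^6P_{(1)}\to0$ in probability, and there is a $\delta>0$ such that $\Pr(|\mu_1-\mu_2|\ge\delta)\ge\delta$ for all large $m$.

\begin{theorem}\label{thm:adapt}
Under any one of Conditions 1--4, $R_m(\YA)-V_m\to0$. In particular, this holds for every fixed $G$ under which $e^{\mu_1}$ has a regularly varying tail with a negative exponent. For each $\tau_0>0$, it holds uniformly over all normal $G$ with variance at least $\tau_0^2$.
\end{theorem}

\begin{proof}
Each of the four conditions implies the second part of Condition 4. In this proof, constants may also depend on its $\delta$.

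\emph{Step 1: moments of $\hat Y^{\mathrm{ET}}$.} Let $K=\sum_j(W_j-\bar W)^2$. Since $K\ge\frac12\sum_{j\le m/2}(W_{2j}-W_{2j-1})^2$, we have $K\ge cm$ except with exponentially small probability. With $\varepsilon_j=z_j-u_j$, we have $\hat\beta_1-\beta_1=A/\hat K$, where
\[
A=\sum_j(W_j-\bar W)\varepsilon_j+\sum_j(\eta_j\varepsilon_j+\beta_1\Sigma_j)-m\bar\eta\bar\varepsilon .
\]
Condition on a population with $K\ge cm$. The first term is centered normal with variance at most $CK$. The second is a sum of $m$ independent centered subexponential variables. The third is a product of two centered normal variables with bounded variances. Thus $Ee^{l|A|/\sqrt K}=O(1)$ for every fixed $l$. Expanding $\hat K$ in the same way gives $E(\hat K-K)^2\le CK$.

By Chebyshev's inequality, the event
\[
\mathcal E_1=\{K\ge cm,\ K/2\le\hat K\le2K,\ |\hat\beta_1-\beta_1|\le1\}
\]
has probability $1-O(1/m)$. On it, $\sum_j(w_j-\bar w)^2\le CK$. From
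\begin{equation}\label{eq:u}
\hat u_j-u_j=\bar\varepsilon+(w_j-\bar w)A/\hat K
\end{equation}
we get $\max_j|\hat u_j-u_j|\le|\bar\varepsilon|+C|A|/\sqrt K$ on $\mathcal E_1$, and $\sum_j(\hat u_j-u_j)^2=O_p(1)$. Hence $\hat\beta_1$ and $\hat\sigma^2$ are consistent.

On $\mathcal E_1$, the plug-in quantities satisfy $\hat v_j\le C$, $\hat b_j\le1$ and $\hat b_j\hat\sigma^2\le\psi_j$, and $\hat t_j$ lies between $z_j$ and $\hat u_j$. So the plug-in draws satisfy the moment hypothesis of Lemma~\ref{lem:comp} on $\mathcal E_1$. It follows that $\hat Y_I^{\mathrm{ET}}e^{-\mu_I}1_{\mathcal E_1}$ has bounded moments.

\emph{Step 2: under Condition 1 or 2, $(\hat Y_I^{\mathrm{ET}}-\hat Y_I^*)e^{-\mu_I}\to0$ in probability.} We first show that $\hat\alpha\to\alpha$ in probability. Under Condition 1, $y_j$ is the product of $e^{\mu_j}$ and an independent positive factor with all moments. It therefore has a regularly varying tail with the same exponent (Breiman (1965)). For such a tail, the Hill estimator is consistent when $n\to\infty$ and $n/m\to0$ (Mason (1982)).

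Under Condition 2, $z_j$ has a mixture of normal laws with mean $a_m$ and variances $\tau_m^2+O(1)$. Its hazard rate at $a_m+\tau_mx$ is $\{1+o(1)\}x/\tau_m$, uniformly as $x,m\to\infty$. The $n+1$ largest $z_j$ all have $x=\{1+o_p(1)\}\sqrt{2\log m}$. The cumulative hazard maps the $z_j$ to standard exponential variables, whose $n$ largest excesses over the $(n+1)$st have a Gamma$(n,1)$ sum. So before truncation, the Hill estimator is $\{1+o_p(1)\}\sqrt{2\log m}/\tau_m$.

Next, $(W_I-\bar W)^2/K\to0$ in probability. Under Condition 2, this ratio is $O_p(\log m/m)$ uniformly over the areas. Under Condition 1, $\mu_I\to\infty$ and $\max_j\mu_j=O_p(\log m)$, so $|W_I-W_1|=O_p(\log m)$. Exchangeability gives $E[(W_1-\bar W)^2/K;K>0]\le1/m$, and the assertion follows.

By \eqref{eq:u}, $\hat u_I-u_I\to0$ in probability. Hence the plug-in versions of $\tilde\mu_I$ and $\log h_I(\tilde\mu_I)$ differ from the true ones by $o_p(1)$. Lemma~\ref{lem:comp} and \eqref{eq:close} complete this step.

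\emph{Step 3: for any $G$, $(\check Y_I-\hat Y_I^*)e^{-\mu_I}1\{I\text{ crowded}\}\to0$ in probability.} Let $\lambda(T)=EN(T)$ and $\ell(T)=E(Y_1/y_1\mid D_1\in T)$. Weighting by $Y_1/y_1=e^{-e_1}$ shifts $z_1$ by $-\psi_1$ and contributes the factor $e^{\psi_1/2}$. Therefore $EM(T)=\lambda(T)\ell(T)$.

If $\lambda(T)<1$, then $\Pr\{N(T)\ge n^2\}\le\lambda(T)/(n^2)!$, and these probabilities sum to $O(1/m)$. At most $m$ cubes have $\lambda(T)\ge1$. For each of them, Bernstein's inequality gives
\[
|N-\lambda|\le C(\sqrt{n\lambda}+n),\qquad |M-\lambda\ell|\le C(\sqrt{n\lambda\ell}+n),
\]
except with probability $O(m^{-2})$. So there is an event $\mathcal E_2$ of probability $1-O(1/m)$ on which every cube with $N\ge n^2$ satisfies
\begin{equation}\label{eq:MN}
|M/N-\ell|\le C(1+\ell)n^{-1/2}.
\end{equation}
By Lemma~\ref{lem:mom}, $\ell(T_I)$ has bounded moments of every positive order. Hence so does $\check Y_Ie^{-\mu_I}$ on $\mathcal E_2\cap\{I\text{ crowded}\}$.

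Now $\ell(T_I)$ is an average of the values of $\YB/y$ at data points $D'\in T_I$. Mark the quantities computed at $D'$ with a prime, and leave those of area $I$ unmarked. The vector $(z',t',v',b')$ differs from $(z,t,v,b)$ by at most $C(1+|z-u|)/n=o_p(1)$. The value of $\YB/y$ at $D'$ is
\[
\frac{\int e^{b'(x-z')+b'\sigma^2/2+H(x)}\,\Pi_I(dx)}{\int e^{H(x)}\,\Pi_I(dx)},\qquad
H(x)=\frac{(x-t)^2}{2v}-\frac{(x-t')^2}{2v'} .
\]
Here $|H(x)|\le o_p(1)\{1+(x-t)^2\}$, uniformly in $x$ and $D'$. By Lemma~\ref{lem:mom}, $\int e^{c(x-t)^2}\Pi_I(dx)=O_p(1)$ for small $c$. Since also $t-z=O_p(1)$, we conclude that
\begin{equation}\label{eq:bin}
\ell(T_I)-\YB_I/y_I\to0\quad\text{in probability.}
\end{equation}

If $I$ is crowded, then $n^2e^{2z_I-2}\le\sum_jy_j^2=O_p(S)$, so $P_I1\{I\text{ crowded}\}=O_p(n^{-2})$. Crowding is determined by $(I,D)$. Thus \eqref{eq:p} gives
\[
E[p_I(\mu_I);I\text{ crowded}]=E[P_I;I\text{ crowded}]\to0 .
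\]
By \eqref{eq:point} and Lemma~\ref{lem:mom}, $(\YB_I-\hat Y_I^*)e^{-\mu_I}1\{I\text{ crowded}\}\to0$ in probability. Together with \eqref{eq:MN} and \eqref{eq:bin}, this completes the step.

\emph{Step 4: under Condition 3 or 4, $\Pr(I\text{ crowded})\to1$.} Call area $j$ regular if $|e_j|,|\nu_j|,|\eta_j|\le L$. The probability that $I$ is not regular tends to zero as $L\to\infty$, uniformly in $m$. The regular areas with $\mu_j$ in a given unit interval occupy at most $C_Ln^4$ cubes, so at most $C_Ln^6$ of them are uncrowded. Summing a geometric series, the regular uncrowded areas with $\mu_j\le x_0$ have total share at most $C_Ln^6e^{2x_0}/S$.

Under Condition 4, take $x_0=\max_j\mu_j$. Under Condition 3, take $x_0$ fixed and large. Then $S/m$ has a positive limit, and the share of the areas with $\mu_j>x_0$ converges to $E[e^{2\mu_1};\mu_1>x_0]/Ee^{2\mu_1}$, which can be made arbitrarily small.

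\emph{Step 5: conclusion.} Steps 2--4 give $(\check Y_I-\hat Y_I^*)e^{-\mu_I}\to0$ in probability under each condition. By Lemmas~\ref{lem:mom} and \ref{lem:comp}, $\hat Y_I^*e^{-\mu_I}$ has bounded moments. So the cap $ny_I$ is inactive with probability tending to one.

On $\mathcal E_1\cap\mathcal E_2$, the fourth moment of $\YA_Ie^{-\mu_I}$ is bounded by Steps 1 and 3. Off this event, the cap bounds it by $O(n^4m^{-1/2})$. Hence $\|\YA-\hat Y^*\|\to0$, and \eqref{eq:proj} proves the main claim.

A regularly varying tail satisfies Condition 1 or 3. Any sequence of normal laws with variance at least $\tau_0^2$ has a subsequence that either satisfies Condition 2 or has bounded variance. In the latter case $P_{(1)}=O_p(m^{-1/2})$, so Condition 4 holds. The proof applies along subsequences, which gives the uniform statement.
\end{proof}

\section{An Improvement in Every Population}\label{sec:safe}

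The tempered predictor is optimal on average over populations. It does not beat $\YF$ in all of them, since a dominant area receives nearly $\hat Y_i^{(\alpha+2)}$. We now show that part of the gain can be had with no loss in any population.

\begin{theorem}\label{thm:safe}
Assume that $\phi$ is known. There is a predictor $\YU$, not depending on $G$, such that for every population and all $2\le k\le m$,
\begin{equation}\label{eq:safe}
\rho_m(\YF)-\rho_m(\YU)\ge c_k\bigg(\frac{P_{(k)}}{\sum_jP_j^{1-2/k}}\bigg)^k>0 .
\end{equation}
Under Condition 1 or 2 with $0<\alpha<2$, the reciprocal of this gain is $O_p(1)$. Under Condition 1 or 2 with $\alpha\in\{0,2\}$, every predictor that is never worse than $\YF$ has gain $o_p(1)$.
\end{theorem}

The construction uses a birth and death chain $X_s$ on $(0,\infty)$. From state $x$, it jumps to $\lambda x$ at rate $x$ and to $x/\lambda$ at rate $x$. It does not explode, because its jump chain is a recurrent simple random walk.

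\begin{lemma}\label{lem:chain}
Let $0<q<1$. Then $E_xX_s^q\le E_{\lambda x}X_s^q$ and $E_xX_s^q\le C_q\min(x^q,s^{-q})$, uniformly for $\lambda$ in a compact subset of $(1,\infty)$.
\end{lemma}

\begin{proof}
Two independent copies on the same lattice cannot cross without meeting. Merging them when they meet proves the first inequality.

Let $T$ be an independent exponential time with mean $s$. Fix a state $y>1/s$, and put $d=\lceil\log(sy)/\log\lambda\rceil$. From $y$, the jump chain reaches $(0,1/s]$ before returning to $y$ with probability $1/(2d)$. There, if $T$ has not yet occurred, it precedes the next jump with probability at least $1/3$. So the expected number of visits to $y$ before $T$ is at most $6d$. Each such visit contains $T$ with probability at most $1/(2sy)$. Hence $\Pr_x(X_T=y)\le3d/(sy)$. Summing over the lattice gives $E_xX_T^q\le C_qs^{-q}$.

Let $J(s)$ be the increasing limit of $E_xX_s^q$ as $x\to\infty$ along the lattice. By the Markov property, $J$ is nonincreasing. By monotone convergence, $(1-e^{-1})J(s)\le EJ(T)\le C_qs^{-q}$. Finally, if $sx\le1$, conditioning on the first jump gives
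\[
E_xX_s^q\le x^q+2x\int_0^sJ(s')\,ds'\le x^q+C_qxs^{1-q}\le C_qx^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Fix $k$, and put $q=1-1/(2k)$ and $q'=1-2/k$. Let $X_s$ now consist of $m$ independent chains, the $i$th with $\lambda_i=e^{2\kappa_i}$. For $x\in(0,\infty)^m$, define
\[
f(x)=\sum_{j_1<\dots<j_k}(x_{j_1}\cdots x_{j_k})^q,\qquad Q(x)=E_x\int_0^\infty f(X_s)\,ds .
\]
Since $qk>1$, Lemma~\ref{lem:chain} shows that $0<Q<\infty$. Write $x^{i\pm}$ for $x$ with its $i$th coordinate multiplied by $\lambda_i^{\pm1}$. Conditioning on the first jump gives
\begin{equation}\label{eq:super}
\sum_ix_i\{Q(x^{i+})+Q(x^{i-})-2Q(x)\}=-f(x).
\end{equation}

Put $g_i(x)=1-Q(x)/Q(x^{i+})$, which lies in $[0,1)$ by Lemma~\ref{lem:chain}. Take $x=(x_1,\dots,x_m)$ from Lemma~\ref{lem:tilt}, and consider the predictor $\YF_i\{1+g_i(x)\}$. Replacing $t_i$ by $t_i-\kappa_i$ turns $x$ into $x^{i-}$. So by Lemma~\ref{lem:tilt}, the total MSPE of this predictor minus that of $\YF$ equals
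\[
E_\Pop\sum_ix_i\{g_i(x)^2+2g_i(x)-2g_i(x^{i-})\}.
\]
We have $g_i^2+2g_i\le2g_i/(1-g_i)=2\{Q(x^{i+})/Q(x)-1\}$ and $g_i(x^{i-})=1-Q(x^{i-})/Q(x)$. By \eqref{eq:super}, the difference is therefore at most $-2E_\Pop[f(x)/Q(x)]$.

It remains to bound $f/Q$ from below. By time scaling, $f/Q$ is homogeneous of degree one. Put $x'=x/S$. Given $\Pop$, the ratios $x_j'/P_j$ are lognormal with bounded parameters. By Markov's inequality, with probability at least $1/2$,
\[
x'_{(k)}\ge c_kP_{(k)},\qquad \sum_jx_j'\le C,\qquad \sum_j(x_j')^{q'}\le C\sum_jP_j^{q'} .
\]
On this event, $f(x')\ge c_kP_{(k)}^k$ and $\min\{(x_j')^q,s^{-q}\}\le C(x_j')^{q'}\min(1,s^{q'-q})$. Since $k(q-q')=3/2$, Lemma~\ref{lem:chain} gives
\[
Q(x')\le C_k\Big(\sum_jP_j^{q'}\Big)^k\int_0^\infty\min(1,s^{-3/2})\,ds .
\]
This proves \eqref{eq:safe} for the predictor built with this $k$. Write $g^{(k)}$ for its correction, and set
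\[
\YU_i=\YF_i\Big\{1+\sum_{k=2}^m2^{1-k}g_i^{(k)}(x)\Big\}.
\]
By convexity of the loss, $\YU$ satisfies \eqref{eq:safe} for all $k$ at once.

If $0<\alpha<2$, choose $k$ with $q'>\alpha/2$. The variables $q'\mu_j$ then have index $\alpha/q'<2$. Lemma~\ref{lem:evt}(ii), applied to them, gives $\sum_jP_j^{q'}\le\sum_j(P_j/P_{(1)})^{q'}=O_p(1)$. Applied to the $\mu_j$, it gives $1/P_{(k)}=O_p(1)$. If $\alpha\in\{0,2\}$, any nonnegative gain has mean at most $V_{\mathrm F}-V_m$, which tends to zero by Theorem~\ref{thm:heavy}(b).
\end{proof}

\section{Discussion}\label{sec:dis}

A back-transformed predictor can lose to the direct estimator even when the model, its parameters and the covariate law are all correct. Beyond the skewness threshold, the best predictor guards against very large areas that the realized population almost never contains. It pays for this by overpredicting the largest areas that are present. Approximating it more closely therefore does not help.

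The simplest remedy is $\YF$, which multiplies the predictor of Mosaferi, Ghosh and Steorts (2021) by $e^{-2\kappa_i}$. For index $0<\alpha<2$, tempering adds the largest further gain available on average. At index exactly $2$, knowledge of the covariate law brings no asymptotic gain.

Our results have limits. We treat one covariate and normal errors, with variances that are independent of the covariate and bounded away from zero. Theorem~\ref{thm:adapt} gives no rate. Its tuning constants were chosen for the proof, and we have not studied its behavior at practical values of $m$. Theorem~\ref{thm:safe} assumes that $\phi$ is known, and its constants are not sharp. It remains open how much of the gain $V_{\mathrm F}-V(\alpha)$ a predictor can keep while never being worse than $\YF$.

\begin{thebibliography}{99}
\small
\bibitem{} Bell, W.~R., Chung, H.~C., Datta, G.~S. and Franco, C. 2019. Measurement error in small area estimation: functional versus structural versus na\"ive models. \textit{Survey Methodology,} 45: 61--80.
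\bibitem{} Berger, J.~O. 1980. Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. \textit{The Annals of Statistics,} 8: 545--571.
\bibitem{} Berger, J.~O. 1985. \textit{Statistical Decision Theory and Bayesian Analysis,} 2nd ed. Springer.
\bibitem{} Breiman, L. 1965. On some limit theorems similar to the arc-sin law. \textit{Theory of Probability and Its Applications,} 10: 323--331.
\bibitem{} Brown, L.~D. 1980. Examples of Berger's phenomenon in the estimation of independent normal means. \textit{The Annals of Statistics,} 8: 572--585.
\bibitem{} Brown, L.~D. and Greenshtein, E. 2009. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. \textit{The Annals of Statistics,} 37: 1685--1704.
\bibitem{} Derrida, B. 1981. Random-energy model: an exactly solvable model of disordered systems. \textit{Physical Review B,} 24: 2613--2626.
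\bibitem{} Fay, R.~E. and Herriot, R.~A. 1979. Estimates of income for small places: an application of James--Stein procedures to census data. \textit{Journal of the American Statistical Association,} 74: 269--277.
\bibitem{} Ghosh, M., Hwang, J.~T. and Tsui, K.-W. 1983. Construction of improved estimators in multiparameter estimation for discrete exponential families. \textit{The Annals of Statistics,} 11: 351--367.
\bibitem{} Jiang, W. and Zhang, C.-H. 2009. General maximum likelihood empirical Bayes estimation of normal means. \textit{The Annals of Statistics,} 37: 1647--1684.
\bibitem{} Johnstone, I. 1984. Admissibility, difference equations and recurrence in estimating a Poisson mean. \textit{The Annals of Statistics,} 12: 1173--1198.
\bibitem{} Kang, B., Polyanskiy, Y. and Teh, A. 2026. Function estimation in the empirical Bayes setting. arXiv:2601.18689.
\bibitem{} LePage, R., Woodroofe, M. and Zinn, J. 1981. Convergence to a stable distribution via order statistics. \textit{The Annals of Probability,} 9: 624--632.
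\bibitem{} Mason, D.~M. 1982. Laws of large numbers for sums of extreme values. \textit{The Annals of Probability,} 10: 754--764.
\bibitem{} Mosaferi, S., Ghosh, M. and Steorts, R.~C. 2021. Transformed Fay--Herriot model with measurement error in covariates. arXiv:2103.04025.
\bibitem{} Mosaferi, S., Ghosh, M. and Sugasawa, S. 2023. An unbiased predictor for skewed response variable with measurement error in covariate. arXiv:2308.11081.
\bibitem{} O'Brien, G.~L. 1980. A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \textit{Journal of Applied Probability,} 17: 539--545.
\bibitem{} Pitman, J. and Yor, M. 1997. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \textit{The Annals of Probability,} 25: 855--900.
\bibitem{} Robbins, H. 1956. An empirical Bayes approach to statistics. \textit{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability,} 1: 157--163.
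\bibitem{} Slud, E.~V. and Maiti, T. 2006. Mean-squared error estimation in transformed Fay--Herriot models. \textit{Journal of the Royal Statistical Society: Series B,} 68: 239--257.
\bibitem{} Stein, C. 1981. Estimation of the mean of a multivariate normal distribution. \textit{The Annals of Statistics,} 9: 1135--1151.
\bibitem{} Ybarra, L.~M.~R. and Lohr, S.~L. 2008. Small area estimation when auxiliary information is measured with error. \textit{Biometrika,} 95: 919--931.
\end{thebibliography}

\end{document}
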